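\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath,stmaryrd,fullpage}

\newcommand{\f}[1]{\mathcal{#1}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\dl}{\textsc{DL-Lite}_{R,\sqcap}}
\newcommand{\FO}{\textsc{Fo}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\horn}{\mathit{horn}}
\newcommand{\pn}{\mathrm{pn}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\ex}{\hspace*{\fill}$\clubsuit$}

\title{The Premise Number of $\dl$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Description logics are often characterized within first-order logic by closure properties. Thorne observed that no relation between two interpretations characterizes $\dl$ assertions. We ask how many models, or \emph{premises}, a closure property must take as input. We work over any finite signature with a concept name and a role name. Two premises suffice for knowledge bases. No finite number suffices for the concepts built by freely nesting the constructors of $\dl$. For these, the size of the sets needed in $\dl$ simulations grows as a tower of exponentials in the quantifier depth. Two premises suffice again if we drop negation, or inverse roles, or conjunction below quantifiers (except between basic concepts). We also show that two premises suffice for $\f{ALE}$, whereas no finite number does for $\f{ALEI}$, $\f{ALEN}$ or $\horn\f{ALC}$.
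\end{abstract}

\section{Introduction}

The description logic (DL) $\dl$ \cite{Calvanese} omits disjunction in order to keep query answering cheap. This affects the way in which its expressive power can be described. If two formulas of first-order logic (\FO) are closed under a binary relation between interpretations, so is their disjunction. Thorne \cite{Thorne} noted that, for this reason, no such relation characterizes $\dl$ assertions. For concepts he proposed $\dl$ simulations, which lead from a \emph{set} of elements to a single element. A set escapes the obstacle because it supplies several models of a formula at once.

In this paper we ask how many models are needed. The \emph{premise number} of a language is the least $k$ for which the language is characterized, within \FO, by conditions of the form ``if $M_1,\dots,M_k$ satisfy $\phi$, then so does $N$''. The conditions are otherwise arbitrary, and need not be definable or effective.

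Earlier characterizations of DLs without disjunction are of two kinds. Lutz, Piro and Wolter \cite{LPW} characterize the concepts and terminologies of $\f{EL}$ and $\textsc{DL-Lite}_{\mathit{horn}}$ by point-to-point simulations, binary products and binary disjoint unions, hence with two premises. Kurtonina and de Rijke \cite{KR} introduced set-to-point simulations for the $\f{FL}^-$ and $\f{AL}$ hierarchies, and Jung, Papacchini, Wolter and Zakharyaschev \cite{JPWZ} extended them to $\horn\f{ALC}$. Theorems of this second kind put no bound on the sets. To our knowledge, it has not been asked whether they can be replaced by theorems of the first kind.

Our main contributions are an impossibility result and the matching positive results. Let $\Tree$ be the language obtained by freely nesting the concept constructors of $\dl$. All its concepts are preserved by $\dl$ simulations. We show that its premise number is infinite, already with one concept name and one role name. The cause is the joint presence of negation, inverse roles and nested conjunction: without any one of them, the number is two. The same methods reduce the unbounded number of premises of \cite{KR} to two for $\f{ALE}$, and show that no bound is possible for $\f{ALEN}$ or for the concept language of \cite{JPWZ}.

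The paper is organized as follows. Section~\ref{prelim} defines the languages and the premise number. Section~\ref{meets} treats knowledge bases and positive concepts, where known constructions suffice. Section~\ref{pairs} relates premises to simulations and proves the remaining two-premise theorems. Section~\ref{negative} contains the lower bounds, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

We fix a finite signature with at least one concept name and one role name. We write $A$ for concept names and $P$ for role names. The syntax of $\dl$ is:
\begin{itemize}
\item $R ::= P \mid P^-$ (roles) and $B ::= A \mid \exists R$ (basic concepts),
\item $D ::= B \mid D \sqcap D'$ (left concepts),
\item $E ::= D \mid \neg B \mid \exists R.E$ (right concepts).\footnote{The first alternative is an unspecified concept $C$ in \cite{Thorne}. The languages $\Path$ and $\Tree$ cover its narrow and its wide reading. We use no result of \cite{Thorne}.}
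\end{itemize}
A \emph{literal} is a concept $B$ or $\neg B$. A \emph{knowledge base} is a finite set of assertions $D \sqsubseteq E$, $R \sqsubseteq R'$, $A(c)$ and $P(c,c')$. We consider the following concept languages:
\begin{itemize}
\item $\Path$ consists of $\top$, $\bot$ and the conjunctions of right concepts.
\item $\Tree$ is given by $C ::= \top \mid \bot \mid B \mid \neg B \mid C \sqcap C' \mid \exists R.C$. Its fragment without negation is $\Tree^+$, and its fragment without inverse roles is $\Tree^{\to}$.
\item $\f{ALE}$ extends $\Tree^{\to}$ with $\forall P.C$. Adding inverse roles gives $\f{ALEI}$. Adding instead the number restrictions $({\geq}n\,P)$ and $({\leq}n\,P)$ gives $\f{ALEN}$.
\item $\horn\f{ALCI}$ is given by $H ::= \top \mid \bot \mid A \mid H \sqcap H' \mid K \to H \mid \exists R.H \mid \forall R.H$, where $K$ is built from $\top$ and concept names by $\sqcap$, $\sqcup$ and $\exists R$. Its fragment without inverse roles is $\horn\f{ALC}$ \cite{JPWZ}.
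\item $\f{ALCI}$ allows all Boolean connectives, $\exists R.C$ and $\forall R.C$.
\end{itemize}
Reading $\neg B$ as $B \to \bot$, we have $\Path \subseteq \Tree \subseteq \f{ALEI} \subseteq \horn\f{ALCI}$. These concepts and all $\dl$ assertions translate into Horn formulas, so they are preserved under direct products \cite{CK,JPWZ}. The \emph{depth} of a concept is its nesting depth of $\exists R.C$ and $\forall R.C$. Literals have depth $0$. We write $\exists P^j.C$ and $\forall P^j.C$ for $j$ nested quantifiers.

Interpretations $\f{I}$ are ordinary \FO\ structures, finite or infinite. An \emph{object} is a pair $M = (\f{I},d)$ with $d \in \Delta^{\f{I}}$, and $d$ is its \emph{point}. A \emph{formula} is an \FO\ formula with one free variable. Concepts count as formulas. As in \cite{LPW}, formulas are \emph{equivalent} if they hold in the same objects. The \emph{type} $\tau(d)$ of an element is the set of basic concepts that it satisfies.

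A \emph{relation with $k$ premises} is any class of tuples $(M_1,\dots,M_k,N)$ of objects. A formula $\phi$ is \emph{closed} under it if, for each of its tuples, $M_1,\dots,M_k \models \phi$ implies $N \models \phi$. The closed formulas always include $\top$ and $\bot$ and are closed under conjunction. We therefore call a set of formulas with these properties a \emph{language}.

\begin{definition}
A relation \emph{characterizes} a language $\f{L}$ if the formulas closed under it are exactly those equivalent to a member of $\f{L}$. The \emph{premise number} $\pn(\f{L})$ is the least $k \geq 1$ such that a relation with $k$ premises characterizes $\f{L}$, and $\infty$ if there is no such $k$.
\end{definition}

Any family of relations and operations with at most $k$ inputs each can be merged into one relation with $k$ premises, by repeating premises and taking the union. So $\pn(\f{L}) = \infty$ excludes every characterization by such a family. The notion is an analogue of the arity of an abstract convexity \cite{vandeVel}.

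Write $M_1,\dots,M_k \rhd_{\f{L}} N$ if $N$ satisfies every member of $\f{L}$ that holds in all the $M_i$. A formula is \emph{$k$-closed for $\f{L}$} if it is closed under this relation. It is then $j$-closed for $1 \leq j \leq k$.

\begin{lemma}\label{canon}
(i) $\pn(\f{L}) \leq k$ iff every formula that is $k$-closed for $\f{L}$ is equivalent to a member of $\f{L}$.
(ii) Every formula that is $1$-closed for $\f{L}$ is equivalent to a finite disjunction of members of $\f{L}$.
\end{lemma}

\begin{proof}
(i) If the condition holds, $\rhd_{\f{L}}$ characterizes $\f{L}$. Conversely, a relation that characterizes $\f{L}$ preserves all members of $\f{L}$, so it is contained in $\rhd_{\f{L}}$. Every $k$-closed formula is therefore closed under it.

(ii) Let $\phi$ be $1$-closed and $M \models \phi$. The members of $\f{L}$ true in $M$ jointly entail $\phi$. By compactness a single one, $C_M$, does. By compactness again, $\phi$ entails a finite disjunction of the $C_M$. \qed
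\end{proof}

A language with premise number $1$ is closed under disjunction up to equivalence. Since $A \sqcup \exists P$ is not preserved under products, $\Path$, $\Tree^+$, $\Tree^{\to}$ and $\f{ALE}$ all need at least two premises.

\section{Knowledge Bases and Positive Concepts}\label{meets}

This section recasts the method of \cite{LPW}, which is close to Fagin's construction of Armstrong databases \cite{Fagin}. A \emph{meet} of $M$ and $M'$ for $\f{L}$ is an object that satisfies exactly the members of $\f{L}$ true in both. For knowledge bases, we add at least one constant to the signature, replace objects by interpretations and formulas by sentences, and count $\bot$ as a knowledge base.

\begin{proposition}\label{easy}
$\Tree^+$ and the language of $\dl$ knowledge bases have premise number $2$.
\end{proposition}

\begin{proof}
Both languages have meets. For $\Tree^+$ take the product. For knowledge bases take the disjoint union of $\f{I} \times \f{I}'$, $\f{I}$ and $\f{I}'$, with the constants interpreted in the product. An inclusion holds there iff it holds in all three summands, that is, iff it holds in $\f{I}$ and $\f{I}'$. A membership assertion holds in the product iff it holds in both factors.

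Let $\phi$ be $2$-closed. By Lemma~\ref{canon}, it is a disjunction $C_1 \lor \dots \lor C_r$ of members of the language. Suppose that it entails no $C_i$, and choose $M_i \models \phi \land \neg C_i$. The iterated meet of the $M_i$ satisfies $\phi$ but no $C_i$, which is impossible. So $\phi$ is equivalent to some $C_i$. Finally, one premise is too few for knowledge bases, because $A(c) \lor P(c,c)$ is not preserved under products. \qed
\end{proof}

\begin{example}
With negation, this method fails. Let $M$ and $M'$ each consist of one $P$-edge leaving the point, with its target in $A$ only in $M$. A meet would satisfy $\exists P$ but neither $\exists P.A$ nor $\exists P.\neg A$. So $\Path$, $\Tree^{\to}$, $\Tree$ and $\f{ALE}$ lack meets. \ex
\end{example}

\section{Simulations and Pairs of Premises}\label{pairs}

A \emph{$\dl$ simulation} from $\f{I}$ to $\f{J}$ is a relation $\f{B}$ between non-empty subsets of $\Delta^{\f{I}}$ and elements of $\Delta^{\f{J}}$ such that, whenever $(X,e) \in \f{B}$:
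\begin{itemize}
\item every literal true throughout $X$ is true at $e$;
\item if every $d \in X$ has an $R$-successor in $Y \subseteq \Delta^{\f{I}}$, then $(Y',e') \in \f{B}$ for some $Y' \subseteq Y$ and some $R$-successor $e'$ of $e$.
\end{itemize}
This merges the left and right clauses of \cite{Thorne}. We pass to a subset $Y'$, as in \cite{JPWZ}, so that the sets can stay small. Closing $\f{B}$ under supersets gives back the clause with $Y' = Y$.

A formula is \emph{closed} under $\f{B}$ if, for all $(X,e) \in \f{B}$, it holds at $e$ whenever it holds throughout $X$. We say that $\f{B}$ has \emph{width $k$} if all its sets have at most $k$ elements. The next lemma is the usual saturation argument (cf.\ \cite{KR,LPW}), with the sizes of the sets recorded.

\begin{lemma}\label{width}
$\Tree$ concepts are closed under all simulations. A formula is closed under all simulations of width $k$ iff it is $k$-closed for $\Tree$. The same holds for $\Tree^{\to}$ if inverse roles are omitted from both clauses.
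\end{lemma}

\begin{proof}
The first statement follows by induction on concepts, and it gives the ``if'' direction. For the converse, let $\phi$ be closed under simulations of width $k$. Let $(\f{I}_1,d_1),\dots,(\f{I}_k,d_k) \rhd_{\Tree} (\f{J},e)$, where all premises satisfy $\phi$. Passing to an elementary extension, we may assume that $\f{J}$ is $\omega$-saturated \cite{CK}. Let $\f{I}$ be the disjoint union of the $\f{I}_i$. The inclusion maps are simulations of width $1$, so each $d_i$ satisfies $\phi$ in $\f{I}$.

Relate $X \subseteq \Delta^{\f{I}}$ to $e_0 \in \Delta^{\f{J}}$ if $1 \leq |X| \leq k$ and $e_0$ satisfies all concepts true throughout $X$. This relates $\set{d_1,\dots,d_k}$ to $e$ and satisfies the first clause. For the second, form $Y'$ by choosing one $R$-successor in $Y$ for each $d \in X$. Then $e_0$ satisfies $\exists R.C$ for every $C$ true throughout $Y'$. These $C$ are closed under conjunction, so by saturation one successor of $e_0$ satisfies them all. We thus have a simulation of width $k$, and $e$ satisfies $\phi$. \qed
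\end{proof}

\subsection{Concepts without Nested Conjunction}

The \emph{unravelling} of $(\f{I},d)$ is the tree whose nodes of \emph{level} $j$ are the walks $d\,R_1\,d_1 \cdots R_j\,d_j$ in $\f{I}$, backtracking allowed. A walk has the concept names of its last element, and an $R$-edge to each of its extensions by one $R$-step. It satisfies the same $\f{ALCI}$ concepts as its last element.

Given objects $N$, $M$ and $m \geq 0$, we define $N[m,M]$ as follows. Take the disjoint union of the unravelling of $N$ and of $M$, with the root of the unravelling as point. For each node $v$ of level $m$ and each $\exists R \in \tau(v)$, add $R$-edges from $v$ to all elements of $M$ whose type contains $\exists R^-$. No type changes.

For $C \in \Tree$, let $C|m$ result from replacing by $\exists R$ each subconcept $\exists R.C'$ that lies below exactly $m$ quantifiers. Then $C$ entails $C|m$, which has depth at most $m$.

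\begin{lemma}\label{graft}
(i) $N$ and $N[m,M]$ satisfy the same $\f{ALCI}$ concepts of depth at most $m$.
(ii) If $C \in \Tree$, $M \models C$ and $N \models C|m$, then $N[m,M] \models C$.
\end{lemma}

\begin{proof}
(i) Types are unchanged, and nodes of level less than $m$ have no new neighbours.

(ii) View $C$ as a tree with literals on its nodes and roles on its edges. Map its levels $0,\dots,m$ to the same levels of the unravelling, by lifting a match of $C|m$ in $N$. Map its other nodes by a match of $C$ in $M$. An $R$-edge from level $m$ to level $m+1$ is sent to a pair whose types contain $\exists R$ and $\exists R^-$ respectively. This pair is one of the added edges. \qed
\end{proof}

\begin{theorem}\label{path}
A formula is equivalent to a $\Path$ concept iff it is $2$-closed for $\Path$. Hence $\pn(\Path) = 2$.
\end{theorem}

\begin{proof}
Only ``if'' needs proof. Let $\phi$ be $2$-closed, and let $N$ satisfy all $\Path$ concepts entailed by $\phi$. By compactness it suffices to show that $N \models \phi$.

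A right concept of depth $j$ has the form $\exists R_1 \cdots \exists R_j.F$. It is \emph{positive} if $F$ is a left concept and \emph{negative} if $F = \neg B$. Call it \emph{foreign} if it is false in $N$. Each foreign concept is false in some model of $\phi$. Call a model of $\phi$ \emph{$m$-tame} if it satisfies no foreign concept of depth less than $m$.

We claim that $m$-tame models exist for all $m$. This suffices: by Lemma~\ref{canon}, $\phi$ is a disjunction of $\Path$ concepts of depth less than some $m$, and $N$ satisfies any disjunct that holds in an $m$-tame model. For $m = 0$ the claim says that $\phi$ is satisfiable, which is true because $N \not\models \bot$. We pass from $m$ to $m+1$ in three steps.

\smallskip
(\textbf{Construction}) Let $M$ be $m$-tame, let $M' \models \phi$, and let $\circ$ be $\cap$ or $\cup$. We build an object $M^{\circ}$. Start with the disjoint union of $M$, $M'$ and the unravelling of $N$. For each word $w = R_1 \cdots R_m$ and all $e$, $e'$ reachable along $w$ from the points of $M$ and $M'$ respectively, add a node $v = v(w,e,e')$ as follows.
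\begin{itemize}
\item Give $v$ the concept names in $\tau(e) \circ \tau(e')$.
\item For each $\exists R \in \tau(e) \circ \tau(e')$, add $R$-edges from $v$ to all elements of $M$ and $M'$ whose type contains $\exists R^-$. There is at least one such element.
\item If $m > 0$, add an $R_m$-edge to $v$ from a node of level $m-1$ that spells $R_1 \cdots R_{m-1}$ and has $\exists R_m$ in its type. Such a node exists because $\exists R_1 \cdots \exists R_{m-1}.(\exists R_m)$ has depth $m-1$ and holds in $M$, hence in $N$.
\end{itemize}
The point of $M^{\circ}$ is the root of the unravelling if $m > 0$, and the only new node if $m = 0$. When $m > 0$, both $\tau(e)$ and $\tau(e')$ contain $\exists R_m^-$. So in all cases $\tau(v) = \tau(e) \circ \tau(e')$, and no other type changes.

\smallskip
(\textbf{Properties}) Let $\exists R_1 \cdots \exists R_j.F$ hold in $M$ and $M'$. We check that it holds in $M^{\circ}$.
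\begin{itemize}
\item If $j < m$, it is not foreign, so it has a witness in the unravelling.
\item If $j = m$, let $e$ and $e'$ be its witnesses. As $F$ is true of $\tau(e)$ and $\tau(e')$, it is true of their intersection and of their union. So $v(w,e,e')$ is a witness.
\item If $j > m$, let the two witnessing walks reach $e$ and $e'$ after $m$ steps. Both types contain $\exists R_{m+1}$. So the walk to $v(w,e,e')$ can be continued along the rest of the walk in $M$.
\end{itemize}
Thus $M,M' \rhd_{\Path} M^{\circ}$, and $M^{\circ} \models \phi$.

A walk of length at most $m$ from the point of $M^{\circ}$ either stays in the unravelling, or has length $m$, ends in some $v(w,e,e')$ and spells $w$. Hence $M^{\circ}$ is $m$-tame, and a foreign concept of depth $m$ can only be witnessed at a new node. It follows that a positive one true in $M^{\cap}$ is true in both $M$ and $M'$. So is a negative one true in $M^{\cup}$.

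\smallskip
(\textbf{Iteration}) Up to equivalence, there are finitely many foreign concepts of depth $m$. Repeat the construction with $\cap$, letting $M'$ refute each positive one in turn. This gives an $m$-tame $M^+$ that satisfies no positive foreign concept of depth $m$. With $\cup$ we likewise get an $m$-tame $M^-$ that satisfies no negative one.

If a right concept $E$ holds in $M^+$ and $M^-$, so does the right concept $E|m$, which is therefore not foreign. By Lemma~\ref{graft}(ii), $M^+,M^- \rhd_{\Path} N[m,M^+]$. So $N[m,M^+] \models \phi$, and this model is $(m+1)$-tame by Lemma~\ref{graft}(i). \qed
\end{proof}

\subsection{Concepts without Inverse Roles}

Let $\f{L}$ be $\Tree^{\to}$ or $\f{ALE}$. In this subsection only, we write $\exists P$ as $\exists P.\top$ and $\neg\exists P$ as $\forall P.\bot$, so that both have depth $1$.

Put $T_{-1} = \emptyset$. Let $T_\ell$ be the finite set of pairs $x = (a^x,F^x)$, where $a^x$ is a set of concept names and $F^x$ assigns a set $F^x_P \subseteq T_{\ell-1}$ to each role name $P$. We view $x$ as a tree of height at most $\ell$, with root label $a^x$ and $P$-subtrees $F^x_P$. Every object agrees with some member of $T_\ell$ on all $\f{L}$ concepts of depth at most $\ell$.

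For $X \subseteq T_\ell$, let $h(X)$ consist of the members of $T_\ell$ that satisfy all $\f{L}$ concepts of depth at most $\ell$ true throughout $X$. Then $h$ is a closure operator, $h(\emptyset) = \emptyset$, and each $h(X)$ is defined within $T_\ell$ by a single such concept. We need a second closure operator $g$. For $\f{ALE}$ let $g = h$. For $\Tree^{\to}$ let $g(\emptyset) = \emptyset$, and $g(Y) = T_{\ell-1}$ for non-empty $Y \subseteq T_{\ell-1}$. Put
\[
U_P(X) = g\Big(\bigcup_{x \in X} F^x_P\Big).
\]
In both cases $U_P(X)$ is closed under $h$. For non-empty $X \subseteq T_\ell$, we have $(a,F) \in h(X)$ iff:
\begin{itemize}
\item[(1)] $\bigcap_{x \in X} a^x \subseteq a \subseteq \bigcup_{x \in X} a^x$;
\item[(2)] $F_P \subseteq U_P(X)$ for all $P$;
\item[(3)] for all $P$ and every choice of one $u_x \in F^x_P$ for each $x \in X$, the set $F_P$ meets $h(\set{u_x \mid x \in X})$.
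\end{itemize}
Indeed, a concept true throughout $X$ is a conjunction of concepts $A$, $\neg A$, $\forall P.C$ and $\exists P.C$. Condition (1) expresses that those of the first two forms are preserved, (2) the third and (3) the fourth. This description is in essence that of \cite{KR}, and of least common subsumers in \cite{BKM}.

\begin{lemma}\label{convex}
Let $S \subseteq T_\ell$, and suppose that $h(\set{x,x'}) \subseteq S$ for all $x,x' \in S$. Then $h(S) = S$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. The statement is trivial for $S = \emptyset$, hence for $\ell = -1$. Let $S = \set{x_1,\dots,x_r}$, let $(a,F) \in h(S)$, and write $U$ for $U(S)$.

We first show that $(a,U) \in S$. Put $b_1 = a^{x_1}$, and let $b_{j+1}$ consist of the names that lie in at least two of $b_j$, $a^{x_{j+1}}$ and $a$. Put $y_j = (b_j, U(\set{x_1,\dots,x_j}))$. Then $y_1 \in h(\set{x_1})$ and $y_{j+1} \in h(\set{y_j,x_{j+1}})$. Here (1) is clear, (2) holds because $g$ is a closure operator, and (3) holds because each $y_i$ has all the subtrees of $x_i$. So $y_r \in S$. By (1), on each concept name some $a^{x_j}$ agrees with $a$, and then so do $b_j,\dots,b_r$. Hence $y_r = (a,U)$.

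Suppose now that $(a,F) \notin S$. Choose $G$ maximal with $F \subseteq G \subseteq U$ (componentwise) and $(a,G) \notin S$. Put $W_P = U_P \setminus G_P$. Some $W_P$ is non-empty, since $(a,U) \in S$.

Take any $u \in W_P$ and $u' \in W_{P'}$. Let $x$ result from $(a,G)$ by adding $u$ to $G_P$, and $x'$ by adding $u'$ to $G_{P'}$. By maximality $x,x' \in S$, so $(a,G) \notin h(\set{x,x'})$. Conditions (1) and (2) hold, and (3) holds for each choice that includes a subtree of $(a,G)$. The choice for which (3) fails must therefore be $u,u'$. So $P = P'$ and $h(\set{u,u'})$ misses $G_P$. As $U_P$ is closed under $h$, we get $h(\set{u,u'}) \subseteq W_P$. Thus exactly one $W_P$ is non-empty, and $h(W_P) = W_P$ by the induction hypothesis.

Next, let $x \in S$ be arbitrary. Then $(a,G) \notin h(\set{x,(a,U)})$, although (1) and (2) hold. So (3) fails, and $F^x \not\subseteq G$. Since $F^x \subseteq U$, there is $u_x \in F^x_P \cap W_P$. Now apply (3) to $(a,F) \in h(S)$ and this choice. It says that $F_P$ meets $h(\set{u_x \mid x \in S}) \subseteq W_P$, contradicting $F_P \subseteq G_P$. \qed
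\end{proof}

\begin{theorem}\label{forward}
Let $\f{L}$ be $\Tree^{\to}$ or $\f{ALE}$. A formula is equivalent to an $\f{L}$ concept iff it is $2$-closed for $\f{L}$. Hence $\pn(\f{L}) = 2$. In particular, $\Tree^{\to}$ is characterized by the inverse-free simulations of width $2$.
\end{theorem}

\begin{proof}
Let $\phi$ be $2$-closed. By Lemma~\ref{canon}, it is a disjunction of $\f{L}$ concepts of depth at most some $\ell$. Let $S$ be the set of its models in $T_\ell$.

On trees of height at most $\ell$, each $\f{L}$ concept is equivalent to one of depth at most $\ell$: below $\ell$ quantifiers, replace $\exists P.C$ by $\bot$ and $\forall P.C$ by $\top$. So $y \in h(\set{x,x'})$ implies $x,x' \rhd_{\f{L}} y$, and Lemma~\ref{convex} applies to $S$. Hence $S$ is defined within $T_\ell$ by a concept $C$ of depth at most $\ell$. As $\phi$ and $C$ agree on $T_\ell$, they are equivalent. The last statement follows from Lemma~\ref{width}. \qed
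\end{proof}

\section{Some Negative Results}\label{negative}

From now on, $A$ and $P$ are one fixed concept name and one fixed role name. All other symbols are empty in the interpretations that we build.

\subsection{No Bound for $\dl$ Simulations}

Call $\alpha_1,\dots,\alpha_n$ \emph{independent} if each is a conjunction of concepts $\exists P.C$, with $C$ built from $A$, $\sqcap$ and $\exists P$, and none entails another. An example is $\alpha_i = \exists P^i.A$. The syntax tree of $\alpha_i$, read as an object, satisfies $\alpha_j$ only for $j = i$, whether or not its root is put in $A$.

Fix such a family with $n \geq 2$. For $i \in [n] = \set{1,\dots,n}$ and $u \subseteq [n]$ put
\[
p_i = \exists P.(\alpha_i \sqcap A), \qquad
q_i = \exists P.(\alpha_i \sqcap \neg A), \qquad
\lambda_u = \bigsqcap_{i \in u} p_i \sqcap \bigsqcap_{i \notin u} q_i .
\]
Note that $p_i \sqcup q_i$ is equivalent to $\exists P.\alpha_i$. Let $t_u$ be a tree whose $P$-subtrees are the syntax trees of $\alpha_1,\dots,\alpha_n$, the root of the $i$th being in $A$ iff $i \in u$. Then $t_u$ satisfies $p_i$ iff $i \in u$, and $q_i$ iff $i \notin u$. So it satisfies $\lambda_v$ only for $v = u$.

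Let $m_i = [n] \setminus \set{i}$, and let $V$ consist of all subsets of $[n]$ other than $\emptyset,m_1,\dots,m_n$. Define
\[
\Theta = \bigsqcap_{v \in V} \exists P^-.\exists P.\lambda_v, \qquad
\Theta_u = \bigsqcap_{v \in V \setminus \set{u}} \exists P^-.\exists P.\lambda_v,
\]
\[
\phi_n \;=\; \bigsqcap_{u \in V} \exists P.(\lambda_{m_1} \sqcap \Theta_u) \;\sqcap\; \bigsqcup_{i \in [n]} \exists P.(\lambda_{m_i} \sqcap \Theta).
\]
The first conjunct provides successors that almost witness the second. A sibling satisfying any $\lambda_u$ with $u \in V$ completes one of them.

\begin{lemma}\label{closed}
$\phi_n$ is $(n-1)$-closed for $\Tree$.
\end{lemma}

\begin{proof}
Let $M_1,\dots,M_{n-1} \rhd_{\Tree} N$, where all premises satisfy $\phi_n$. The first conjunct is in $\Tree$, so it holds in $N$. For each premise, pick an index $i$ whose disjunct it satisfies. Some index $j$ is not picked. As $j \in m_i$ for $i \neq j$, all premises satisfy
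\[
\exists P.\Big(p_j \sqcap \bigsqcap_{i \in [n]} \exists P.\alpha_i \sqcap \Theta\Big).
\]
So does $N$. Let $e$ be a witness, and put $u = \set{i \mid e \text{ satisfies } p_i}$. Then $e$ satisfies $\lambda_u \sqcap \Theta$, and $u \neq \emptyset$.
\begin{itemize}
\item If $u = m_i$ for some $i$, then $e$ witnesses the second conjunct.
\item Otherwise $u \in V$, and the point of $N$ has a successor $e'$ satisfying $\lambda_{m_1} \sqcap \Theta_u$. Going back to the point and on to $e$ shows that $e'$ satisfies $\exists P^-.\exists P.\lambda_u$. So $e'$ satisfies $\lambda_{m_1} \sqcap \Theta$. \qed
\end{itemize}
\end{proof}

\begin{lemma}\label{notclosed}
$\phi_n$ is not $n$-closed for $\horn\f{ALCI}$.
\end{lemma}

\begin{proof}
We build an interpretation $\f{I}$ from disjoint trees. For each $i \in [n]$ take a copy of $t_{m_i}$ with root $s_i$. For each $u \in V$ take a copy of $t_{m_1}$ with root $y_u$ and a copy of $t_u$ with root $z_u$. Add the following elements, none of them in $A$:
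\begin{itemize}
\item $r_i$, for $i \in [n]$, with $P$-edges to $s_i$ and to all $y_u$;
\item $b$, with $P$-edges to all $s_i$ and all $z_u$;
\item $b_u$, for $u \in V$, with $P$-edges to $y_u$ and to all $z_v$ with $v \neq u$.
\end{itemize}
Then $s_i$ satisfies $\lambda_{m_i} \sqcap \Theta$ and $y_u$ satisfies $\lambda_{m_1} \sqcap \Theta_u$. So each $r_i$ satisfies $\phi_n$.

Let $\f{J}$ be the disjoint union of $\f{I}$ and its direct power $\f{I}^n$, together with a new element $r$, not in $A$. Give $r$ a $P$-edge to each $y_u$ in $\f{I}$ and to $s = (s_1,\dots,s_n)$ in $\f{I}^n$. Let $\pi_i \colon \f{J} \to \f{I}$ be the identity on $\f{I}$ and the $i$th projection on $\f{I}^n$, with $\pi_i(r) = r_i$. Each $\pi_i$ is a homomorphism.

We claim that, for every $H \in \horn\f{ALCI}$ and $x \in \Delta^{\f{J}}$, if $\pi_i(x) \in H^{\f{I}}$ for all $i$, then $x \in H^{\f{J}}$. As for Horn simulations \cite{JPWZ}, we use induction on $H$.
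\begin{itemize}
\item Basis: $\top$ and $\bot$ are trivial, and concept names follow from the definition of $\f{J}$.
\item Inductive step (conjunction is immediate):
\begin{itemize}
\item $K \to H'$. If $x$ satisfies $K$, so does each $\pi_i(x)$, since homomorphisms preserve $K$. Then each $\pi_i(x)$ satisfies $H'$, and so does $x$.
\item $\forall R.H'$. If $x'$ is an $R$-successor of $x$, each $\pi_i(x')$ is an $R$-successor of $\pi_i(x)$ and satisfies $H'$. So $x'$ does.
\item $\exists R.H'$. Let $x_i \in H'^{\f{I}}$ be an $R$-successor of $\pi_i(x)$. If $x$ is in $\f{I}$, take $x_1$. If $x$ is in $\f{I}^n$, take $(x_1,\dots,x_n)$. If $x = r$, then $R = P$; take $y_u$ if some $x_i$ equals $y_u$, and $s$ otherwise. In each case we have an $R$-successor of $x$ whose images all satisfy $H'$.
\end{itemize}
\end{itemize}
Hence $(\f{I},r_1),\dots,(\f{I},r_n) \rhd_{\horn\f{ALCI}} (\f{J},r)$.

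It remains to see that no successor of $r$ witnesses the second conjunct of $\phi_n$. The element $s$ satisfies no $p_i$, because $\pi_i(s) = s_i$ does not. So it satisfies no $\lambda_v$ with $v \neq \emptyset$, and in particular no $\lambda_{m_i}$. The predecessors of $y_u$ are $r$, the $r_i$ and $b_u$. Their successors are $s$, the $s_i$, the $y_v$, and the $z_v$ with $v \neq u$. None of these satisfies $\lambda_u$. So $y_u$ does not satisfy $\Theta$. \qed
\end{proof}

\begin{theorem}\label{infinite}
If $\f{L}$ is a language with $\Tree \subseteq \f{L} \subseteq \horn\f{ALCI}$, then $\pn(\f{L}) = \infty$. This applies to $\Tree$ and $\f{ALEI}$. Moreover, for every $k \geq 1$, some formula is closed under all $\dl$ simulations of width $k$ but not under all those of width $k+1$.
\end{theorem}

\begin{proof}
The relation $\rhd_{\f{L}}$ lies between $\rhd_{\horn\f{ALCI}}$ and $\rhd_{\Tree}$. By Lemmas~\ref{closed} and~\ref{notclosed}, $\phi_{k+1}$ is $k$-closed but not $(k+1)$-closed for $\f{L}$. It is therefore equivalent to no member of $\f{L}$. Apply Lemmas~\ref{canon} and~\ref{width}. \qed
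\end{proof}

The width can still be bounded in terms of the formula. Let $k(\ell)$ be the least $k$ such that every $\f{ALCI}$ concept of depth at most $\ell$ that is closed under all simulations of width $k$ is equivalent to a $\Tree$ concept. Put $\tow(0) = 1$ and $\tow(j+1) = 2^{\tow(j)}$.

\begin{theorem}\label{tower}
There is a constant $c$, depending only on the signature, such that $\tow(\ell-8) \leq k(\ell) \leq \tow(\ell+c)$ for all $\ell \geq 10$.
\end{theorem}

\begin{proof}
(\textbf{Upper bound}) Let $c_\ell$ count the $\Tree$ concepts of depth at most $\ell$, up to equivalence. With $\rho$ roles, $c_{\ell+1} \leq c_0\,2^{\rho c_\ell}$. So $c_\ell \leq \tow(\ell+c)$ for a suitable $c$.

Let $\phi$ be a satisfiable $\f{ALCI}$ concept of depth at most $\ell$ that is $c_\ell$-closed for $\Tree$. Let $C$ be the conjunction of the $\Tree$ concepts of depth at most $\ell$ that $\phi$ entails. For each of the others, choose a model of $\phi$ that refutes it. This gives $M_1,\dots,M_k$ with $1 \leq k \leq c_\ell$.

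Suppose that $N \models C$. If $C' \in \Tree$ holds in all $M_i$, so does $C'|\ell$. Then $\phi$ entails $C'|\ell$, so $N \models C'|\ell$. By Lemma~\ref{graft}(ii), $M_1,\dots,M_k \rhd_{\Tree} N[\ell,M_1]$. So $N[\ell,M_1] \models \phi$, and $N \models \phi$ by Lemma~\ref{graft}(i). Thus $\phi$ is equivalent to $C$, and $k(\ell) \leq c_\ell$ by Lemma~\ref{width}.

(\textbf{Lower bound}) Let $\alpha_1,\dots,\alpha_n$ be independent and of depth at most $d$. Then $\phi_n$ has depth at most $d+4$, so $k(d+4) \geq n$. Moreover, the concepts $\bigsqcap_{i \in W} \exists P.\alpha_i$, for $W \subseteq [n]$ of size $\lfloor n/2 \rfloor$, have depth at most $d+1$. They are independent, since the one given by $W$ entails $\exists P.\alpha_j$ only for $j \in W$.

Starting from $\exists P^i.A$ for $1 \leq i \leq 4$, we obtain families of size $4$, $6$ and $20$ at depths $4$, $5$ and $6$. Now $20 \geq 2\,\tow(2)$, and $\binom{2t}{t} \geq 2^{t+1}$ for $t \geq 3$. By induction, for each $d \geq 6$ there is a family of size $2\,\tow(d-4)$ and depth at most $d$. Take $d = \ell - 4$. \qed
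\end{proof}

\subsection{Two Further Extensions of $\f{ALE}$}

Theorem~\ref{forward} also fails if, instead of inverse roles, we add Horn implications or number restrictions.

\begin{theorem}\label{others}
$\pn(\horn\f{ALC}) = \pn(\f{ALEN}) = \infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{canon}, it suffices to find formulas that are $(n-1)$-closed but not $n$-closed, for arbitrarily large $n$.

\smallskip
(\textbf{Horn implications}) Let $n \geq 3$ be odd, and consider the cycle with vertex set $\mathbb{Z}_n$. Call the concepts $\exists P^j.A$, for $1 \leq j \leq 2n$, \emph{features}. Index them as $f_{e,c}$, where $e$ is an edge of the cycle and $c \in \set{0,1}$. For a set $w$ of features, let $\mu_w$ be the conjunction of all $f \in w$ and of $f \to \bot$ for all other features $f$. For a vertex $i$ put $w(i,c) = \set{f_{e,c} \mid i \in e}$. Define
\[
\psi_n = \bigsqcap_{i,c} \Big( \big(\exists P.{\textstyle\bigsqcap}\, w(i,c)\big) \to \exists P.\mu_{w(i,1-c)} \Big)
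\;\sqcap\; \exists P.\Big(\mu_\emptyset \sqcup \bigsqcup_{i,c} \mu_{w(i,c)}\Big).
\]
The first conjunct is in $\horn\f{ALC}$.

Take $n-1$ models of $\psi_n$. Each has a successor in $\mu_\emptyset$ or, for some vertex $i$ that we fix, successors in both $\mu_{w(i,0)}$ and $\mu_{w(i,1)}$. At most $n-1$ vertices are fixed, so they have a proper $2$-colouring $i \mapsto c_i$. The sets $w(i,c_i)$ are pairwise disjoint. Together with $\emptyset$ they form a family closed under intersection, which is thus the set of models of a propositional Horn formula over the features. Read that formula as a $\horn\f{ALC}$ concept $H$. All the models satisfy $\exists P.H$, which entails the second conjunct. So $\psi_n$ is $(n-1)$-closed.

Let $t_{i,c}$ be the syntax tree of $\bigsqcap w(i,c)$. It satisfies exactly the two features in $w(i,c)$. The product $x_{j,c} = t_{j,c} \times t_{j+1,c}$ satisfies exactly one feature. Let the point of $N$ have all the $x_{j,c}$ as its $P$-successors. Let $M_i$ be $N$ with the further successors $t_{i,0}$ and $t_{i,1}$. Then $M_i \models \psi_n$ and $N \not\models \psi_n$.

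We show by induction that each $\horn\f{ALC}$ concept true in all $M_i$ is true in $N$. Atomic concepts, conjunctions and value restrictions are immediate. For $K \to H$, note that if $K$ holds in $N$, it holds in all $M_i$. For $\exists P.H$, we are done if some $x_{j,c}$ satisfies $H$. Otherwise each $M_i$ has a witness $t_{i,c_i}$. As $n$ is odd, $c_j = c_{j+1}$ for some $j$. Then $x_{j,c_j}$ satisfies $H$, because $H$ is preserved under products. So $\psi_n$ is not $n$-closed.

\smallskip
(\textbf{Number restrictions}) Let $n \geq 2$ and $Z = \set{\emptyset,m_1,\dots,m_n}$, with $m_i = [n] \setminus \set{i}$ as before. Define
\[
\omega_u = \exists P^n.\top \sqcap \bigsqcap_{j \in u} \forall P^j.A \sqcap \bigsqcap_{j \in [n] \setminus u} \forall P^j.\neg A,
\]
\[
\chi_n = ({\leq}(n+1)\,P) \sqcap \bigsqcap_{u \in Z} \exists P.\omega_u \sqcap \bigsqcup_{i \in [n]} \exists P.(A \sqcap \omega_{m_i}).
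\]
The first two conjuncts are in $\f{ALEN}$. As the $\omega_u$ are pairwise disjoint, these conjuncts force each successor to satisfy some $\omega_u$ with $u \in Z$. Any $n-1$ models of $\chi_n$ leave an index $j$ unused, as in Lemma~\ref{closed}, and so they all satisfy $\exists P.(A \sqcap \forall P^j.A)$. A witness of this concept cannot satisfy $\omega_\emptyset$. Given the first two conjuncts, it therefore witnesses the third. So $\chi_n$ is $(n-1)$-closed.

Let the \emph{$u$-path} be the $P$-path with nodes $0,\dots,n$ in which a node $j \geq 1$ is in $A$ iff $j \in u$. Call it \emph{marked} if node $0$ is in $A$. Let the point of $N$ have one $u$-path as a subtree for each $u \in Z$, with only the $\emptyset$-path marked. Let $M_i$ be $N$ with the $m_i$-path marked as well. Then $M_i \models \chi_n$ and $N \not\models \chi_n$.

The points of all these objects satisfy the same literals and number restrictions. Each subtree of $N$ occurs in some $M_i$, so their common value restrictions hold in $N$. Let $\exists P.C$ hold in all $M_i$. Either some witness also occurs in $N$, or $C$ holds in every marked $m_i$-path. On paths of this shape, $C$ is equivalent to $\bot$ or to a conjunction of conditions ``node $j$ is in $A$'' and ``node $j$ is not in $A$''. At each node, the marked $\emptyset$-path agrees with some marked $m_i$-path, so it satisfies $C$ too. Hence $M_1,\dots,M_n \rhd_{\f{ALEN}} N$, and $\chi_n$ is not $n$-closed. \qed
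\end{proof}

\section{Conclusions}\label{concl}

Over any finite signature with a concept name and a role name, we have obtained the following.
\textit{(i)} Two premises suffice to characterize $\dl$ knowledge bases, and also conjunctions of left and right concepts.
\textit{(ii)} No finite number suffices once the concept constructors nest freely. Simulations of bounded width form a strict hierarchy, and the width needed at depth $\ell$ is a tower of height $\ell \pm O(1)$.
\textit{(iii)} Without negation, or without inverse roles, two premises suffice again.
\textit{(iv)} Two premises suffice for $\f{ALE}$, but no finite number does for $\f{ALEI}$, $\f{ALEN}$ or $\horn\f{ALC}$. For these three languages, set-to-point simulations cannot be replaced by any finite list of finitary operations and relations on models.

We do not know whether some standard DL has a finite premise number greater than two.

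\begin{thebibliography}{9}

\bibitem{BKM}
F.~Baader, R.~K\"usters, and R.~Molitor.
Computing least common subsumers in description logics with existential restrictions.
In \emph{Proc.\ IJCAI}, 1999.

\bibitem{Calvanese}
D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati.
Data complexity of query answering in description logics.
In \emph{Proc.\ KR}, 2006.

\bibitem{CK}
C.~C. Chang and H.~J. Keisler.
\emph{Model Theory}. North-Holland, third edition, 1990.

\bibitem{Fagin}
R.~Fagin.
Horn clauses and database dependencies.
\emph{Journal of the ACM}, 29(4):952--985, 1982.

\bibitem{JPWZ}
J.~C. Jung, F.~Papacchini, F.~Wolter, and M.~Zakharyaschev.
Model comparison games for Horn description logics.
In \emph{Proc.\ LICS}, 2019. arXiv:1904.06919.

\bibitem{KR}
N.~Kurtonina and M.~de~Rijke.
Expressiveness of concept expressions in first-order description logics.
\emph{Artificial Intelligence}, 107:303--333, 1999.

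\bibitem{LPW}
C.~Lutz, R.~Piro, and F.~Wolter.
Description logic TBoxes: Model-theoretic characterizations and rewritability.
In \emph{Proc.\ IJCAI}, 2011. arXiv:1104.2844.

\bibitem{Thorne}
C.~Thorne.
The expressive power of $\dl$.
arXiv:1412.5795, 2014.

\bibitem{vandeVel}
M.~L.~J. van~de~Vel.
\emph{Theory of Convex Structures}. North-Holland, 1993.

\end{thebibliography}

\end{document}
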